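\documentclass[aps,pra,reprint,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\FC}{\mathcal{F}\circ\mathcal{C}}

\begin{document}

\title{On the statistical complexity of quantum circuits: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rademacher complexity of a learning model records how well the model can fit random signs. Bu, Koh, Li, Luo and Zhang bounded it for quantum circuits in terms of depth, width, and a $(p,q)$ group norm that measures magic. We give a short, self-contained proof of their bounds. A one-line comparison between a norm and a mean yields both the dependence on the width and the dependence on the number of samples, and the only probabilistic input is a count of pairings. The same argument covers all $p$ and $q$, single channels and layered circuits, and arbitrary and unital channels. We also correct a normalization in the original statements.
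\end{abstract}

\maketitle

\section{Introduction}

A learning model is useful only if its performance on training data carries over to new data. The gap between the two is controlled by the Rademacher complexity \cite{BM}, which for classical neural networks can be bounded through group norms and path norms of the weights \cite{NTS}. The growth of quantum machine learning has prompted similar bounds for quantum models, expressed through the encoded states \cite{BPP}, the gates \cite{Ohno}, or matrices representing the layers \cite{PAC}. An early result of the last kind is due to Bu, Koh, Li, Luo and Zhang \cite{Bu}. They showed that the complexity of a class of quantum circuits is controlled by the $(p,q)$ group norms of its layers in the Pauli basis.

Their proof adapts that of Neyshabur, Tomioka and Srebro \cite{NTS}. It removes the layers one at a time and arrives at a sum of vectors with random signs, which it estimates in three ranges of $p$. Massart's lemma handles $p$ near $1$. The Khintchine--Kahane inequality handles the other two ranges, followed by Minkowski's inequality if $p\le2$ and by a subadditivity argument if $p>2$. One could instead note that a circuit is a linear predictor in the Pauli basis, as in Ref.~\cite{WW}, and quote a bound for linear predictors. This only relocates the work. The bound of Awasthi, Frank and Mohri \cite{AFM} again rests on the results of Massart and Khintchine. The alternative route \cite{KST,DGVW} needs the smoothness of the squared $\ell_{p^*}$ norm, or dually strong convexity, and is confined to $p\le2$. How much of this is needed?

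In this paper, we prove the bounds of Ref.~\cite{Bu} from H\"older's inequality and the monotonicity of norms and of power means. The point is to treat the $m$ samples like the coordinates of one more layer. The exponent $\max\{1/p^*,1/q\}$ in the width factor and the change of rate at $p=2$ are then two instances of one inequality, Lemma~\ref{lem:mean}. What is left is a single even moment of a scalar sum, which we bound by counting, and which serves for every $p$, including $p=1$. No exponential moment, mixed-norm inequality or smoothness estimate is needed, and the argument does not branch at $p=2$ or at $q=p^*$.

The ingredients are classical, and our contribution is the reduction to them. Expanding an even moment and rounding the exponent up is the traditional approach to Khintchine's inequality \cite{Khintchine,Zygmund}, and summing moments over coordinates is standard \cite[Lemma~3.2]{DGVW}. Capping the exponent near the logarithm of the dimension is Nemirovski's device \cite[Theorem~2.2]{DGVW}; Tropp \cite{Tropp} uses it with even moments of random matrices. The one-layer estimate \eqref{eq:layer}, which we reprove in a line, appears in Ref.~\cite{Bu}.

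\section{Main results}

Let the samples $S=(\vec x_1,\ldots,\vec x_m)$ be encoded as states $\rho_i=\proj{\psi(\vec x_i)}$ on $n_0\ge1$ qubits, and fix a Hermitian observable $H$ on the output. A circuit $C$ computes $f_C(\vec x_i)=\Tr[C(\rho_i)H]$. A nonempty set $\mathcal C$ of circuits has Rademacher complexity
\begin{equation}
R_S(\FC)=\frac1m\,\E\sup_{C\in\mathcal C}
\Big|\sum_{i=1}^m\epsilon_i f_C(\vec x_i)\Big|,
\end{equation}
where the $\epsilon_i$ are independent uniform signs.

Throughout, $1\le p<\infty$, $0<q\le\infty$ and $1/p+1/p^*=1$. We abbreviate
\begin{equation}
\theta=\max\Big\{\frac1{p^*},\frac1q\Big\},\quad
\delta_m=\frac{\sqrt{\min\{\lceil p^*/2\rceil,4n_0\}}}{m^{\min\{1/2,1/p\}}},
\end{equation}
with $\lceil\infty\rceil=\infty$. Since $\lceil p^*/2\rceil\le p^*$,
\begin{equation}\label{eq:rates}
\delta_m\le
\begin{cases}
\sqrt{\min\{p^*,8n_0\}}/\sqrt m, & 1\le p\le2,\\
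\sqrt{p^*}/m^{1/p}, & 2<p<\infty.
\end{cases}
\end{equation}
The expressions on the right are the two rates of Ref.~\cite{Bu}.

\subsection{Rademacher complexity of quantum channels}

\subsubsection{Arbitrary channels}

Let $\Phi$ be a channel from $n_0$ to $n_1$ qubits. Write $P_z$ for the Pauli strings, with $P_0=\I$, and put $N_t=4^{n_t}$. Define a real $N_1\times N_0$ matrix $M^\Phi$ and real vectors $\vec v_i$, $\vec h$ by
\begin{equation}
\begin{gathered}
M^\Phi_{zy}=2^{-n_1}\Tr[P_z\Phi(P_y)],\\
v_i(y)=2^{-n_0}\Tr[P_y\rho_i],\qquad h(z)=\Tr[P_zH].
\end{gathered}
\end{equation}
Then $\rho_i=\sum_y v_i(y)P_y$ and $\Phi(P_y)=\sum_zM^\Phi_{zy}P_z$, so
\begin{equation}\label{eq:linear}
f_\Phi(\vec x_i)=\vec h\cdot M^\Phi\vec v_i,
\end{equation}
and composing channels multiplies their matrices.

The \emph{$(p,q)$ group norm} of a matrix with $N$ rows $M_z$ is
\begin{equation}
\norm{M}_{p,q}=\Big(\frac1N\sum_z\norm{M_z}_p^q\Big)^{1/q},
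\end{equation}
read as a maximum when $q=\infty$. The samples and the observable enter the bounds through
\begin{equation}\label{eq:K}
K_p(S,H)=\norm{\vec h}_p\max_i\norm{\vec v_i}_{p^*}.
\end{equation}

\subsubsection{Unital channels}

In the \emph{unital setting}, $H$ is traceless and every channel maps $\I$ to a multiple of $\I$. Then $h(0)=0$, and $M^\Phi_{z0}=0$ for $z\ne0$. Thus coordinate $0$ is never read and never feeds another coordinate. In this setting we delete it from all vectors and matrices, including those in Eq.~\eqref{eq:K}, and put $N_t=4^{n_t}-1$. Equation~\eqref{eq:linear} and the rule for composition remain true. The resulting objects are the ``modified'' ones that carry hats in Ref.~\cite{Bu}.

\begin{thm}[cf.\ Theorems 1 and 2 of Ref.~\cite{Bu}]\label{thm:one}
In either setting, let $\mathcal C$ be a set of channels from $n_0$ to $n_1$ qubits with $\norm{M^\Phi}_{p,q}\le\mu$. Then
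\begin{equation}
R_S(\FC)\le\mu\,N_1^{\theta}\,\delta_m\,K_p(S,H).
\end{equation}
\end{thm}

Appendix~\ref{app:single} contains the whole proof.

\subsection{Rademacher complexity of depth-\texorpdfstring{$l$}{l} quantum circuits}

Now let $C=\Phi_l\circ\cdots\circ\Phi_1$, where $\Phi_t$ maps $n_{t-1}$ qubits to $n_t$ qubits and $H$ acts on $n_l$ qubits. The resource measure of Ref.~\cite{Bu} is the average over the layers,
\begin{equation}
\nu_{p,q}(C)=\frac1l\sum_{t=1}^l\norm{M^{\Phi_t}}_{p,q}.
\end{equation}

\begin{thm}[cf.\ Theorems 3 and 4 of Ref.~\cite{Bu}]\label{thm:deep}
In either setting, let $\mathcal C$ be a set of depth-$l$ circuits with widths $n_0,\ldots,n_l$ and $\nu_{p,q}(C)\le\nu$. Then
\begin{equation}
R_S(\FC)\le\nu^l\,(N_1\cdots N_l)^{\theta}\,\delta_m\,K_p(S,H).
\end{equation}
\end{thm}

We prove this in Appendix~\ref{app:deep}, along with the versions for the product of the layer norms and for the path norm. Inserting \eqref{eq:rates} into Theorems~\ref{thm:one} and \ref{thm:deep} gives both parts of all four theorems of Ref.~\cite{Bu}, normalized as follows.

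\begin{remark}[Normalization]
The arXiv text of Ref.~\cite{Bu} has $\norm{\vec\alpha}_p\max_i\norm{\vec f_I(\vec x_i)}_{p^*}$ in place of \eqref{eq:K}, where $\vec\alpha=2^{-n_l}\vec h$. In its proofs (see its Appendix~B), $\vec f_I(\vec x_i)$ is the vector of Pauli expectation values, $2^{n_0}\vec v_i$. Our $K_p$ is therefore $2^{n_l-n_0}$ times theirs: it is the same when $n_l=n_0$ and smaller when $n_l<n_0$. For $n_l>n_0$ the factor cannot be omitted. The main text of Ref.~\cite{Bu} describes $\vec f_I(\vec x_i)$ as $\vec v_i$ itself, and on that reading the bound fails even for equal widths.

One example shows both facts. Take $m=1$, $(p,q)=(1,\infty)$, the state $|0\cdots0\rangle$, the observable $Z$ on the first qubit, and $\Phi(\rho)=\rho\otimes(\I/2)^{\otimes d}$. Then $\norm{M^\Phi}_{1,\infty}=2^{-d}$, and any class containing $\Phi$ has $R_S=1$. The two readings give the bounds $2^{-d}\sqrt{8n_0}$ and $2^{-d-n_0}\sqrt{8n_0}$. These are less than $1$ for $(n_0,d)=(1,2)$ and $(3,0)$, respectively.
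\end{remark}

\section{Conclusion}

We have derived the group-norm bounds on the Rademacher complexity of quantum circuits from one comparison of a norm with a mean and one count of pairings. The constants come out slightly smaller than in Ref.~\cite{Bu}, although sharper ones can be had from Ref.~\cite{AFM} with heavier tools. The proof uses the Pauli basis only through Eq.~\eqref{eq:linear}, the rule for composition and the number of coordinates. The bounds for arbitrary channels therefore hold in any basis of Hermitian operators, if $\vec v_i$ and $M^\Phi$ are taken to be the expansion coefficients in that basis and $\vec h$ lists the traces of $H$ against its elements.

\begin{thebibliography}{99}

\bibitem{BM} P. L. Bartlett and S. Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' J. Mach. Learn. Res. \textbf{3}, 463 (2002).

\bibitem{NTS} B. Neyshabur, R. Tomioka, and N. Srebro, ``Norm-based capacity control in neural networks,'' in \emph{Proceedings of COLT} (2015), arXiv:1503.00036.

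\bibitem{BPP} L. Banchi, J. Pereira, and S. Pirandola, ``Generalization in quantum machine learning: A quantum information standpoint,'' PRX Quantum \textbf{2}, 040321 (2021).

\bibitem{Ohno} H. Ohno, ``Rademacher complexity bounds for parameterized quantum circuits generated by Pauli strings,'' arXiv:2605.29546 (2026).

\bibitem{PAC} P. Rodriguez-Grasa, M. C. Caro, J. Eisert, E. Gil-Fuster, F. J. Schreiber, and C. Bravo-Prieto, ``A PAC-Bayesian approach to generalization for quantum models,'' arXiv:2603.22964 (2026).

\bibitem{Bu} K. Bu, D. E. Koh, L. Li, Q. Luo, and Y. Zhang, ``On the statistical complexity of quantum circuits,'' arXiv:2101.06154 (2021); published in Phys. Rev. A \textbf{105}, 062431 (2022). We refer to the arXiv text.

\bibitem{WW} X. Wang and R. Wu, ``Tight generalization bound for supervised quantum machine learning,'' arXiv:2510.24348 (2025).

\bibitem{AFM} P. Awasthi, N. Frank, and M. Mohri, ``On the Rademacher complexity of linear hypothesis sets,'' arXiv:2007.11045 (2020).

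\bibitem{KST} S. M. Kakade, K. Sridharan, and A. Tewari, ``On the complexity of linear prediction: Risk bounds, margin bounds, and regularization,'' in \emph{Proceedings of NIPS} (2008), pp.~793--800.

\bibitem{DGVW} L. D\"umbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, ``Nemirovski's inequalities revisited,'' Amer. Math. Monthly \textbf{117}, 138 (2010); numbering as in arXiv:0807.2245.

\bibitem{Khintchine} A. Khintchine, ``\"Uber dyadische Br\"uche,'' Math. Z. \textbf{18}, 109 (1923).

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Vol.~I (Cambridge University Press, 1959), Chap.~V.

\bibitem{Tropp} J. A. Tropp, ``The expected norm of a sum of independent random matrices: An elementary approach,'' arXiv:1506.04711 (2015).

\end{thebibliography}

\appendix
\onecolumngrid

\section{Single quantum channels}\label{app:single}

\subsection{Norms and means}

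For $\vec u\in\real^N$ and $0<a\le\infty$, let $\mean{\vec u}_a=N^{-1/a}\norm{\vec u}_a$ be the $a$-th power mean of the numbers $|u(j)|$. Recall that $\norm{\vec u}_a$ is nonincreasing in $a$, while power means, such as $\mean{\vec u}_a$ or $(\E|Y|^a)^{1/a}$, are nondecreasing in $a$.

\begin{lem}\label{lem:mean}
For $\vec u\in\real^N$ and $0<a,b\le\infty$, we have
$\norm{\vec u}_a\le N^{\max\{1/a,1/b\}}\mean{\vec u}_b$.
\end{lem}

\begin{proof}
With $c=\min\{a,b\}$, we have
$\norm{\vec u}_a\le\norm{\vec u}_c=N^{1/c}\mean{\vec u}_c\le N^{1/c}\mean{\vec u}_b$.
\end{proof}

If $M$ has $N$ rows, the lemma with $(a,b)=(p^*,q)$ and H\"older's inequality in each row give
\begin{equation}\label{eq:layer}
\norm{M\vec v}_{p^*}\le N^\theta\mean{M\vec v}_q
\le N^\theta\norm{M}_{p,q}\norm{\vec v}_{p^*}.
\end{equation}

\subsection{Bounding the Rademacher complexity}

Put $\vec X=\sum_{i=1}^m\epsilon_i\vec v_i$. We now apply the same lemma across the samples.

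\begin{lem}\label{lem:signs}
For $1\le r<\infty$ and $k=\lceil r/2\rceil$, we have
$\E\norm{\vec X}_r\le\sqrt k\;m^{\max\{1/2,1/r\}}\max_i\norm{\vec v_i}_r$.
\end{lem}

\begin{proof}
Fix a coordinate $y$ and let $\vec u_y=(v_1(y),\ldots,v_m(y))$. On expanding the power, $\E X(y)^{2k}$ is the sum of $v_{i_1}(y)\cdots v_{i_{2k}}(y)$ over the words $i_1\ldots i_{2k}$ in which every letter occurs an even number of times. These terms are nonnegative. Each such word fits at least one pairing of the $2k$ positions, in the sense that paired positions carry equal letters. The words that fit a given pairing contribute $\norm{\vec u_y}_2^{2k}$ in total. The number of pairings is $1\cdot3\cdots(2k-1)$, which is at most $k^k$ because its $k$ factors have average $k$. Hence, using $r\le2k$ first and Lemma~\ref{lem:mean} last,
\[
\big(\E|X(y)|^r\big)^{1/r}\le\big(\E X(y)^{2k}\big)^{1/(2k)}
\le\sqrt k\,\norm{\vec u_y}_2
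\le\sqrt k\;m^{\max\{1/2,1/r\}}\mean{\vec u_y}_r .
\]
Take $r$-th powers and sum over $y$. The left side becomes $\E\norm{\vec X}_r^r\ge(\E\norm{\vec X}_r)^r$, and on the right
$\sum_y\mean{\vec u_y}_r^r=\frac1m\sum_i\norm{\vec v_i}_r^r\le\max_i\norm{\vec v_i}_r^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Eq.~\eqref{eq:linear}, H\"older's inequality and \eqref{eq:layer}, every $\Phi\in\mathcal C$ satisfies
\[
\Big|\sum_i\epsilon_if_\Phi(\vec x_i)\Big|
=|\vec h\cdot M^\Phi\vec X|
\le\mu N_1^\theta\norm{\vec h}_p\norm{\vec X}_{p^*}.
\]
So it suffices to show that
\begin{equation}\label{eq:X}
\frac1m\,\E\norm{\vec X}_{p^*}\le\delta_m\max_i\norm{\vec v_i}_{p^*}.
\end{equation}
If $p^*\le8n_0$, this is Lemma~\ref{lem:signs} with $r=p^*$. Otherwise $\delta_m=2\sqrt{n_0/m}$, and it follows from the same lemma with $r=2n_0$, because $\norm{\vec X}_{p^*}\le\norm{\vec X}_r$ and
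$\norm{\vec v_i}_r\le(4^{n_0})^{1/r}\norm{\vec v_i}_\infty\le2\norm{\vec v_i}_{p^*}$.
\end{proof}

\section{Deep quantum circuits}\label{app:deep}

\subsection{Depth norms}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Using \eqref{eq:layer} once for each layer, we get
\[
\Big|\sum_i\epsilon_if_C(\vec x_i)\Big|
=|\vec h\cdot M^{\Phi_l}\cdots M^{\Phi_1}\vec X|
\le(N_1\cdots N_l)^\theta\,\norm{\vec h}_p\norm{\vec X}_{p^*}
\prod_{t=1}^l\norm{M^{\Phi_t}}_{p,q}.
\]
The last product is at most $\nu^l$, by the inequality of arithmetic and geometric means. Now apply \eqref{eq:X}.
\end{proof}

The proof uses the hypothesis only to bound the product of the layer norms. It therefore also gives the bounds of Ref.~\cite{Bu} in which the constraint is placed on that product, or on any power mean of the layer norms.

\subsection{Path norm}

Give a path $(z_0,\ldots,z_l)$ of Pauli indices the weight $M^{\Phi_l}_{z_lz_{l-1}}\cdots M^{\Phi_1}_{z_1z_0}$. Let $g(z)$ be the $\ell_p$ norm of the weights of all paths ending at $z$. The path norm of Ref.~\cite{Bu} is $\gamma_{p,q}(C)=\mean{\vec g}_q$. In the unital setting, a path that visits $0$ and ends at $z\ne0$ has weight zero, so deleting coordinate $0$ does not change $g(z)$.

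\begin{cor}[cf.\ Appendices C and D of Ref.~\cite{Bu}]
In either setting, let $\mathcal C$ be a set of depth-$l$ circuits with widths $n_0,\ldots,n_l$ and $\gamma_{p,q}(C)\le\gamma$. Then
\begin{equation}
R_S(\FC)\le\gamma\,(N_1\cdots N_{l-1})^{1/p^*}N_l^\theta\,\delta_m\,K_p(S,H).
\end{equation}
\end{cor}

\begin{proof}
The entry $M^C_{zy}$ is the sum of the weights of the $D=N_1\cdots N_{l-1}$ paths from $y$ to $z$. By H\"older's inequality, its absolute value is at most $D^{1/p^*}$ times the $\ell_p$ norm of those weights. Thus $\norm{M^C_z}_p\le D^{1/p^*}g(z)$, and so $\norm{M^C}_{p,q}\le D^{1/p^*}\gamma$. Apply Theorem~\ref{thm:one}, regarding each $C$ as a single channel.
\end{proof}

\end{document}
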